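# THE NUMBER OF CONVOLUTIONS OF RESCALED CRITERIA NEEDED TO FIND A FINITE PARETO SET

Claude

*Autonomous unpublished manuscript*

AMS Subject Classification: 90C29, 90C27, 68Q25.

Linear convolution of criteria may miss efficient valuations of a discrete multicriteria problem (see, for example, [1]). It misses none once the criteria are put on suitable scales (R. E. Burkard, H. Keiding, J. Krarup and P. M. Pruzan [2], M. K. Kravtsov and O. A. Yanushkevich [3], V. A. Emelichev and O. A. Yanushkevich [4]). To turn such a test of efficiency into an algorithm, one must know how many one-criterion problems have to be solved before the Pareto set is known to be complete.

Let there be $n$ criteria and $N$ efficient valuations. M. Laumanns, L. Thiele and E. Zitzler [5] asked whether $O(N)$ subproblems can suffice when $n>2$. K. Dächert and K. Klamroth [6] proved this for $n=3$. For fixed $n\ge4$ the established bound is $O(N^{\lfloor n/2\rfloor})$ [7, 8]. These methods examine the maximal empty boxes one at a time, and the number of such boxes can be of this order [9, 10].

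We show that convolutions of criteria achieve a smaller exponent for every fixed $n\ge4$, provided that the scales may change from one convolution to the next. For even $n\ge 4$, the optimal number of such convolutions is $\Theta(N^{n/2-1})$. A linear number suffices if and only if $n\le4$.

Let $Y\subset\mathbb R^n$ be a nonempty finite set of valuations, with all criteria to be minimized, and put $[n]=\{1,\dots,n\}$. We write $y\le y'$ or $y<y'$ if the inequality holds in every coordinate. The Pareto set is

$$P(Y)=\{y\in Y:\ \text{there is no } y'\in Y \text{ with } y'\le y,\ y'\ne y\}.$$

Let $\Delta$ be the least positive difference between two values of a criterion, and let $\alpha\ge n^{1/\Delta}$. By [4, Theorem 1], $P(Y)$ consists of the minimizers of the functions $\sum_i\lambda_i\alpha^{y_i}$ with positive weights $\lambda_i$.

We allow arbitrary scales. In a *call*, an algorithm chooses strictly increasing functions $\varphi_1,\dots,\varphi_n:\mathbb R\to\mathbb R$, not necessarily continuous, and receives some optimal valuation of the problem

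$$\min\{\Phi(y):y\in Y\},\qquad \Phi(y)=\sum_{i=1}^n\varphi_i(y_i).\tag{1}$$

This valuation is always efficient. Consider deterministic algorithms that have access to $Y$ only through calls and output $P(Y)$ for every $Y$. Let $Q_n(N)$ be the least worst-case number of calls made by such an algorithm on the sets with $|P(Y)|\le N$. Throughout, $n$ is fixed and implied constants may depend on it. We prove the following bounds on $Q_n(N)$.

| Number of criteria | Lower bound | Upper bound | Bound from [7, 8] |
|---|---|---|---|
| $n=2k\ge4$ | $\Omega(N^{k-1})$ | $O(N^{k-1})$ | $O(N^k)$ |
| $n=5$ | $\Omega(N^{5/4})$ | $O(N^{3/2})$ | $O(N^2)$ |
| $n=2k+1\ge7$ | $\Omega(N^{k-1})$ | $O(N^{k-1+1/k}\log^nN)$ | $O(N^k)$ |

We do not determine the exact exponent for odd $n\ge5$. We count calls only, and make no claim about the time needed to solve (1). The form of (1) matters: subproblems with one disjunctive constraint for each known valuation give $P(Y)$ in $N+1$ steps [11] (see also [12]), but they are not convolutions.

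The first lemma shows that one call can examine many boxes at once. Its geometric scale with ratio $n$ comes from [4, Lemma 2].

**LEMMA 1.** *Let $u^1,\dots,u^r\in(\mathbb R\cup\{+\infty\})^n$, $n\ge 2$. Suppose that, whenever $s<t$, there is at most one index $i$ with $u^t_i<u^s_i$. Then one call either returns an efficient valuation $y$ with $y<u^s$ for some $s$, or shows that no $y\in Y$ satisfies any of these inequalities.*

*Proof.* Put $w_s=n^s$ and $W=\sum_sw_s$. Take a strictly increasing function $\theta:\mathbb R\to(0,1)$ and define

$$\varphi_i(x)=\theta(x)+\sum_{s:\ u^s_i\le x}w_s .$$

Let $e_s$ be the number of indices $i$ with $y_i\ge u^s_i$. Then

$$\Phi(y)=\sum_i\theta(y_i)+\sum_se_sw_s.$$

If $y<u^s$ holds for no $s$, then all $e_s\ge1$, so $\Phi(y)>W$. If $y<u^s$, then $e_s=0$, $e_t\le1$ for $t>s$, and $e_t\le n$ for $t<s$. In this case

$$\Phi(y)-W<n-n^s+(n-1)\sum_{t=1}^{s-1}n^t=0 .$$

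It remains to compare the minimum in (1) with $W$. ∎

Our algorithm keeps a list $A$. The list begins with auxiliary points $o^1,\dots,o^n$, where $o^j_j=+\infty$ and $o^j_l=-\infty$ for $l\ne j$, and continues with the efficient valuations found so far. To remove ties, we tag each coordinate of a listed point with the position of that point in $A$. Equal numbers are compared by their tags, and an untagged number counts as larger than its tagged copies. Thus every coordinate orders $A$ strictly.

A *corner* of $A$ is a vector $u=(p^1_1,\dots,p^n_n)$, with $p^1,\dots,p^n\in A$, such that

$$p^j_l<u_l\ \text{ for all } l\ne j,\qquad\text{and no } q\in A \text{ satisfies } q<u .$$

Corners are the local upper bounds of [7], and $p^1,\dots,p^n$ are their *defining points*. The coordinate $u_j$ determines $p^j$. Distinct corners are incomparable, since $u\le u'$ and $u_j<u'_j$ would give $p^j<u'$. The point $p^j$ is either $o^j$ or a found valuation, so

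$$o^j_l\le p^j_l\qquad(l\ne j).\tag{2}$$

Suppose that no point of $A$ is $<v$, and that some $q\in A$ satisfies $q_l<v_l$ for all $l\ne j$. To *raise* the $j$-th coordinate of $v$ means to replace $v_j$ by the least $q_j$ among these points $q$. We say that the minimizing point *stops* the coordinate. Raising does not decrease $v_j$, and afterwards there is still no point of $A$ that is $<v$.

If $y\in Y$ and no found valuation is $\le y$, then raising all coordinates of $y$ in turn gives a corner $u>y$. The auxiliary points make each step possible.

Call a corner $u$ *cleared* once a call has shown that no $y\in Y$ satisfies $y<u$. A cleared corner remains a corner, because later points receive larger tags. When all corners are cleared, the found valuations form $P(Y)$.

From now on let $n\ge4$. For a corner $u$ and an index $l$, order the indices $j$ by decreasing $p^j_l$. The first index in this order is $l$. Denote the second by $\sigma(l)$ and the third by $\tau(l)$. The collection of these $n$ orders is the *type* of $u$. The number of types depends only on $n$.

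We group corners into *rows* of two kinds. Let $a,b,c$ be distinct indices.

- The *flat row* $(a,b)$ of $u$ consists of all corners that agree with $u$ outside $\{a,b\}$.
- If $\sigma(c)\notin\{a,b\}$ for $u$, the *row* $(a,b;c)$ of $u$ consists of all corners that agree with $u$ outside $\{a,b,c\}$ and also have $\sigma(c)\notin\{a,b\}$.

Whether two corners lie in a common row depends only on their defining points.

**LEMMA 2.** (i) *The corners of a row can be numbered so that Lemma 1 applies to them.*

(ii) *Once all corners of a row are cleared, the row acquires no new corners as $A$ grows.*

*Proof.* We treat a row $(a,b;c)$ of $u$. For a flat row, omit everything concerning $c$.

Put $J=[n]\setminus\{a,b,c\}$ and $t=\max_{j\in J}p^j_c$. Every member $u'$ of the row, with defining points $q^1,\dots,q^n$, satisfies $q^j=p^j$ for $j\in J$, and

$$\max\{q^a_c,\,q^b_c\}<t<u'_c .\tag{3}$$

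(i) Let $u''$ be another member, and suppose that $u'_a<u''_a$. By (3), $q^a$ is smaller than $u''$ in every coordinate other than $b$. Hence $u''_b\le q^a_b<u'_b$. The same argument applies with $a$ and $b$ interchanged. Distinct members cannot agree in both $a$ and $b$, since they would then be comparable.

Thus each of two distinct members is smaller than the other in exactly one of the coordinates $a,b$. Number the members by nondecreasing $c$-th coordinate. The hypothesis of Lemma 1 then holds, and it is preserved when the tags are dropped.

(ii) Let $A$ be the list at a moment when the whole row is cleared, and let $u''$ be a member of the row at a later moment. Lower its $c$-th coordinate to $t$ and call the result $v$. No point of $A$ is $<v$. With respect to $A$, raise the coordinates $a$, $b$, $c$ of $v$ in this order. This is possible by (2) and (3), applied to $u''$. Denote the result by $u'$.

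The only point of $A$ with $c$-th coordinate $t$ is some $p^j$ with $j\in J$. It cannot stop the coordinate $c$, because $p^j_j=v_j$. Hence $u'_c>t$. It follows that $u'$ is a corner of $A$, defined by the three stopping points and the points $p^j$, $j\in J$. The points that stop $a$ and $b$ have $c$-th coordinate less than $t$, so $u'$ belongs to the row.

Therefore $u'$ is cleared, and it is still a corner at the later moment. Since $u'_a\ge u''_a$ and $u'_b\ge u''_b$, the proof of (i) gives $u''=u'$. ∎

Call a family of corners *sparse* if no two of its members lie in a common row.

**LEMMA 3.** *There is an algorithm that finds $P(Y)$ with at most $n^3(|P(Y)|+|F|)$ calls, where $F$ is a sparse family of corners of its final list.*

*Proof.* Begin with $A=(o^1,\dots,o^n)$. While there is an uncleared corner, choose one, say $u$, and perform the following round. Test the rows of $u$ one after another by Lemmas 1 and 2(i). If a test returns a valuation strictly below a corner of the row, this valuation is new. Append it to $A$ and end the round. If no test does so, all rows of $u$ are now cleared, and we put $u$ into $F$.

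A round uses at most $n^3$ calls, and at most $|P(Y)|$ rounds enlarge $A$. Every other round clears a further corner of the final list. Hence the algorithm stops, and it has then found $P(Y)$. Each member of $F$ was uncleared when it was chosen, so by Lemma 2(ii) it lies in no row of an earlier member. ∎

It remains to bound the size of sparse families. Write $M=|A|$, so that $M\le N+n$. We shall recover defining points from partial information, as is usual in counting maximal empty boxes (compare [9, 13]).

**LEMMA 4.** *Let $u$ be a corner, let $j\in[n]$, and let $p^j_l<t_l\le u_l$ for all $l\ne j$. Then $A$, $j$ and the thresholds $t_l$ determine $p^j$.*

*Proof.* The point $p^j$ belongs to the set $\{q\in A: q_l<t_l\text{ for all }l\ne j\}$. It has the least $j$-th coordinate in this set, since a point with a smaller one would be $<u$. ∎

Fix a type and a nonempty set $J\subseteq[n]$. We say that $j\in J$ *owns* the index $l$ in $J$ if $j$ comes first among the elements of $J$ in the $l$-th order. Every index has exactly one owner, and every $j\in J$ owns itself.

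**LEMMA 5.** *For $n\ge4$, a sparse family has $O(M^{\lfloor (n-1)/2\rfloor})$ members.*

*Proof.* We may assume that all members have the same type. We first find distinct indices $a,b,c,x$ such that $\sigma(c)=x$ and $x$ owns $a$ in $J=[n]\setminus\{a,b,c\}$.

If $\sigma$ is not injective, choose $a\ne c$ with $\sigma(a)=\sigma(c)=x$, and any $b\notin\{a,c,x\}$. If $\sigma$ is a permutation, take any $a$ and put $x=\tau(a)$, $c=\sigma^{-1}(x)$. These three indices are distinct. Choose $b\notin\{a,c,x\}$ so that $\sigma(a)\in\{b,c\}$. Then both indices preceding $x$ in the $a$-th order lie outside $J$, as required.

Corners of our type with the same tuple $(p^j)_{j\in J}$ lie in one row $(a,b;c)$. So it suffices to count these tuples.

Suppose that some $j\in J$ owns only itself. Lemma 4, with $t_l=\max_{i\in J\setminus\{j\}}p^i_l$, shows that the other points of the tuple determine $p^j$. Delete $j$ from $J$, and repeat as long as possible. The deletions can be chosen from the type alone, and a remaining element never loses an index that it owns.

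In the final set $J_0$, every element owns at least two indices, and $x$ owns at least three, namely $x,a,c$. Hence $2|J_0|+1\le n$. The original tuple is determined by $(p^j)_{j\in J_0}$, for which there are at most $M^{|J_0|}$ choices. ∎

For lower bounds we use an exchange argument familiar from threshold logic (compare [14]). Call a vector $v$ *dominated* if $y\le v$ for some $y\in Y$.

**LEMMA 6.** *Let $G\subset\mathbb R^n$ be a finite set containing no dominated vector. Suppose that any two distinct vectors of $G$ can exchange their values in some set of coordinates so that both resulting vectors are dominated. Then every algorithm makes at least $|G|$ calls on $Y$.*

*Proof.* Say that a call *excludes* $g$ if $\Phi(g)<\min_Y\Phi$. Every $g\in G$ must be excluded by some call. Otherwise all the answers would also be valid for $Y\cup\{g\}$, whose Pareto set contains $g$ and so differs from $P(Y)$.

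Suppose that one call excludes two distinct vectors $g,g'\in G$, and let $v,v'$ be the dominated vectors obtained from them. Then

$$2\min_Y\Phi\le\Phi(v)+\Phi(v')=\Phi(g)+\Phi(g')<2\min_Y\Phi,$$

a contradiction. ∎

**THEOREM 1.** *For every fixed even $n=2k\ge4$,*

$$Q_n(N)=\Theta(N^{k-1}).$$

*In particular, $O(N)$ calls suffice for four criteria.*

*Proof.* The upper bound follows from Lemmas 3 and 5.

For the lower bound we take the usual product of planar staircases (compare [10, 13]). For $i\in[k]$ and $0\le s<m$, let $y^{i,s}$ have the values $s+1$ and $-s$ in the coordinates $2i-1$ and $2i$, and the value $-m$ elsewhere. Let $Y$ consist of these $km$ points. For $a\in\{0,\dots,m-1\}^k$ put

$$g(a)=(a_1,-a_1,\dots,a_k,-a_k).\tag{4}$$

This vector is not dominated, since $y^{i,s}\le g(a)$ would mean $s+1\le a_i\le s$.

Let $G$ consist of the $m^{k-1}$ vectors $g(a)$ with $\sum_ia_i\equiv0\pmod m$. For distinct $g(a),g(a')\in G$ there are two indices $i\ne j$ with $a_i\ne a'_i$ and $a_j\ne a'_j$. Let $v$ take the larger of the two values in the coordinates $2i-1,2i$, and the smaller in all others. Let $v'$ take the remaining values. Then

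$$v\ge y^{i,\min(a_i,a'_i)},\qquad v'\ge y^{j,\min(a_j,a'_j)}.$$

Lemma 6 gives $Q_n(km)\ge m^{k-1}$. ∎

Appending a constant criterion shows that

$$Q_n(N)\le Q_{n+1}(N)\qquad\text{for every } n\ge1.\tag{5}$$

For odd $n$, Lemma 5 does not improve the exponent $\lfloor n/2\rfloor$. We obtain an improvement by an entropy count in the manner of Shearer's lemma [15]. Let

$$\gamma=k-1\ \text{ if } n=2k,\qquad \gamma=k-1+\frac1k\ \text{ if } n=2k+1 .$$

**LEMMA 7.** *Let $n\ge6$. A family of corners, no two of which lie in a common flat row, has $O(M^\gamma\log^nM)$ members.*

*Proof.* In each coordinate, replace the values of the points of $A$ by their ranks $0,\dots,M-1$. For a corner $u$ and an index $l$, let $Z_l$ be the smallest dyadic interval $\{h2^d,\dots,(h+1)2^d-1\}$ containing both $p^{\tau(l)}_l$ and $u_l$. It also contains $p^{\sigma(l)}_l$.

Split the family into $O(\log^nM)$ classes according to the type and the lengths of $Z_1,\dots,Z_n$. We show that each nonempty class $F$ has at most $M^\gamma$ members.

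Within $F$, each of the three points $p^l,p^{\sigma(l)},p^{\tau(l)}$ determines $Z_l$. By the minimality of $Z_l$, the first element $t_l$ of its upper half satisfies

$$p^j_l<t_l\le u_l\qquad\text{for all } j\notin\{l,\sigma(l)\}.$$

Apply Lemma 4 to an index $j$, using this threshold when $\sigma(l)\ne j$ and the threshold $u_l$ when $\sigma(l)=j$. We find that $p^j$ is determined by $Z=(Z_1,\dots,Z_n)$ and the points $p^l$ with $\sigma(l)=j$.

Consider the directed graph with arcs $l\to\sigma(l)$, which has no loops. By induction from its sources, $Z$ determines $p^j$ for every $j$ outside the cycles. Given $Z$, a defining point on a cycle determines the next one, and hence all points on that cycle.

Choose $u$ uniformly from $F$. Let $H$ denote entropy and $I$ mutual information. Form a sequence $V=(V_1,V_2,\dots)$ consisting of $Z_1,\dots,Z_n$, followed by one defining point from each cycle of length at least three. For every $s$ there is a set $K_s$ of three indices such that, for each $j\in K_s$, the variable $V_s$ is a function of $p^j$ and $V_1,\dots,V_{s-1}$. Put

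$$h_s=H(V_s\mid V_1,\dots,V_{s-1}).$$

Let $C_1,\dots,C_r$ be the cycles of length two. Put $\eta_i=H(p^j\mid V)$ for $j\in C_i$; both choices of $j$ give the same value. For every $j\in[n]$, the chain rule gives

$$\log M\ge H(p^j)=\sum_sI(p^j;V_s\mid V_1,\dots,V_{s-1})+H(p^j\mid V)\ge\sum_{s:\,j\in K_s}h_s+\sum_{i:\,j\in C_i}\eta_i.\tag{6}$$

Fix $i\in[r]$. The sequence $V$, together with one defining point from each $C_{i'}$ with $i'\ne i$, determines $u$ outside $C_i$. It therefore determines $u$, since no two members of $F$ share a flat row. Thus $H(u)\le\sum_sh_s+\sum_{i'\ne i}\eta_{i'}$. Averaging over $i$, we obtain

$$\log|F|\le\sum_sh_s+\Bigl(1-\frac1r\Bigr)\sum_i\eta_i .\tag{7}$$

If $r=0$, then $V$ determines $u$, and (7) holds with the last term omitted.

Suppose that $\mu_1,\dots,\mu_n$ are nonnegative weights, any three of which have sum at least $1$, and that each $C_i$ has total weight at least $1-1/r$. Multiply (6) by $\mu_j$, sum over $j$, and compare with (7). This gives $\log|F|\le(\sum_j\mu_j)\log M$. Suitable weights exist in every case.

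- If $r\le3$, take all $\mu_j=1/3$. The sum is $n/3$, which is at most $\gamma$ because $k\ge3$.
- If $r>3$ and $n\ne2r+1$, take $\mu_j=(r-1)/(2r)$ on the cycles $C_i$ and $\mu_j=1/3$ elsewhere. The sum is $(n+r-3)/3\le k-1$.
- If $r>3$ and $n=2r+1$, then $r=k$. Take $\mu_j=(k-1)/(2k)$ on the cycles $C_i$ and $\mu_j=1/k$ for the remaining index. The sum is $k-1+1/k$.

Hence $|F|\le M^\gamma$. ∎

**THEOREM 2.** *For every fixed odd $n=2k+1\ge7$,*

$$Q_n(N)=\Omega(N^{k-1})\qquad\text{and}\qquad Q_n(N)=O(N^{k-1+1/k}\log^nN).$$

*Proof.* The first bound follows from Theorem 1 and (5), and the second from Lemmas 3 and 7. ∎

One might expect the exponent $k-1$ for all odd $n\ge5$ as well. For five criteria this is false.

**THEOREM 3.** $Q_5(N)=\Omega(N^{5/4})$ *and* $Q_5(N)=O(N^{3/2})$.

*Proof.* For the upper bound, Lemma 3 shows that it suffices to estimate a sparse family $F$ of one type.

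Every component of the graph $l\to\sigma(l)$ has at least two vertices. There are five vertices, so some component has at least three. Take distinct vertices $x,z$ on its cycle. If a pair $J$ contains $x$ or $z$, then some $c\notin J$ has $\sigma(c)\in J$, since otherwise $J$ would contain the whole component. Corners of our type with the same $(p^j)_{j\in J}$ therefore lie in one row. So these two defining points determine a member of $F$.

In $\{x,z\}$ one element, say $z$, owns at most two indices. If it owns only itself, then $p^x$ determines $p^z$ by Lemma 4, and $|F|\le M$. Otherwise $z$ owns $z$ and one further index $l$. Divide the $l$-th coordinates of the points of $A$ into at most $\lceil\sqrt M\rceil$ blocks, each of at most $\lceil\sqrt M\rceil$ consecutive values.

- If $p^z_l$ and $u_l$ lie in the same block, there are at most $M\lceil\sqrt M\rceil$ choices for $(p^z,p^l)$.
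- Otherwise let $t_l$ be the least value in the block of $u_l$, and put $t_i=p^x_i$ for the three indices $i$ owned by $x$. These thresholds determine $p^z$ by Lemma 4. So there are at most $M\lceil\sqrt M\rceil$ choices for $(p^x,p^z)$.

Thus $|F|=O(M^{3/2})$.

For the lower bound, let $m\ge2$, let $a,b,c,d,e$ range over $\{0,\dots,m-1\}$, and write $\bar x=m-1-x$. Let $G$ consist of the $m^5$ vectors $g$ whose coordinates have the following four digits in base $m$, the most significant digit first:

$$g_1=(a,b,c,e),\qquad g_2=(\bar a,\bar b,\bar c,d),\qquad g_3=(d,e,b,a),$$

$$g_4=(\bar d,\bar e,c,\bar a),\qquad g_5=(\bar c,\bar b,\bar e,\bar d).$$

For $B=(\beta_1,\dots,\beta_5)$ and $v\in\{0,\dots,m^4-1\}^5$, let $v|B$ be obtained by keeping the first $\beta_i$ digits of each $v_i$ and replacing the others by zeros. We use seven patterns.

| Pattern | Digits occurring in the truncation of $g$, with the coordinates that fix them |
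|---|---|
| $B^1=(3,3,0,0,0)$ | $a,b,c$ by 1, 2 |
| $B^2=(0,0,2,2,0)$ | $d,e$ by 3, 4 |
| $B^3=(0,0,3,3,4)$ | $d,e$ by 3, 4; $c$ by 4, 5; $b$ by 3, 5 |
| $B^4=(4,3,0,0,3)$ | $a,b,c$ by 1, 2; $e$ by 1, 5 |
| $B^5=(3,4,0,1,0)$ | $a,b,c$ by 1, 2; $d$ by 2, 4 |
| $B^6=(2,2,4,2,0)$ | $a,b$ by 1, 2; $d,e$ by 3, 4 |
| $B^7=(1,0,2,4,1)$ | $d,e$ by 3, 4; $c$ by 4, 5; $a$ by 1, 4 |

For each of these patterns $B$ and all $g,g'\in G$,

$$g|B\le g'|B\ \Longrightarrow\ g|B=g'|B.\tag{8}$$

Indeed, take the digits in the order shown. Each is retained in the two indicated coordinates, once with a bar and once without, and is preceded there only by digits already known to agree. The two inequalities force it to agree as well.

For every $g\in G$, every pattern $B$ and every $i$ with $\beta_i>0$, add $m^{4-\beta_i}$ to the $i$-th coordinate of $g|B$. Let $Y$ be the set of the resulting points. Each pattern involves at most four of the five digits, so $|Y|\le35m^4$.

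A vector $v\in\{0,\dots,m^4-1\}^5$ is dominated exactly when $v|B\ge g|B$ and $v|B\ne g|B$ for some $g\in G$ and some pattern $B$. We then say that $v$ is dominated *through* $B$. By (8), no vector of $G$ is dominated.

Take distinct $g,g'\in G$. We check the exchange condition of Lemma 6 in four cases.

1. *Their tuples $(a,b,c)$ differ, and so do their tuples $(b,c,d,e)$.* Let $v$ take the larger values in coordinates 1, 2 and the smaller values in coordinates 3, 4, 5. Let $v'$ take the remaining values. Then $v$ is dominated through $B^1$, and $v'$ through $B^3$.
2. *Their tuples $(a,b,c)$ agree, and $e\ne e'$.* Let $v$ take the larger values in coordinates 1, 2, 5 and the smaller values in coordinates 3, 4. Let $v'$ take the remaining values. Then $v$ is dominated through $B^4$, and $v'$ through $B^2$.
3. *Only $d$ differs, say $d<d'$.* Exchange the values in coordinates 2 and 5. In $g$, coordinate 2 increases, and $B^5$ ignores coordinate 5. In $g'$, coordinate 5 increases, and $B^3$ ignores coordinate 2. The results are dominated through $B^5$ and $B^3$, respectively.
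4. *Only $a$ differs, say $a<a'$.* Exchange the values in coordinates 3 and 4. Only their last digits change. In $g$, coordinate 3 increases, and $B^6$ ignores the change in coordinate 4. In $g'$, coordinate 4 increases, and $B^7$ ignores the change in coordinate 3. The results are dominated through $B^6$ and $B^7$, respectively.

These cases are exhaustive, so Lemma 6 gives $Q_5(35m^4)\ge m^5$. ∎

Theorems 1 and 3, together with (5), settle the question of a linear bound for subproblems of the form (1).

**COROLLARY.** *For fixed $n\ge2$, $Q_n(N)=O(N)$ if and only if $n\le4$.*

*Remark 1.* For minimax criteria $y_i(x)=\max_{e\in x}w_i(e)$ on a system of nonempty subsets of a finite set, we have $\varphi_i(y_i(x))=\max_{e\in x}\varphi_i(w_i(e))$. Each call is then an ordinary linear convolution for the same problem with new element weights, in the spirit of [2, 3].

*Remark 2.* For $n\ge6$, the large weights of Lemma 1 can be avoided. In a flat row, $y<u^s$ implies $e_t\le1$ for all $t\ne s$. Hence the proof of Lemma 1 works with all $w_s=1$ and with $\theta$ taking values in $(0,1/n)$. A flat row has at most $N+1$ members, because their $a$-th defining points are distinct. If the algorithm of Lemma 3 tests flat rows only, then by Lemma 7 it makes $O(N^\gamma\log^nN)$ calls, and each $\varphi_i-\theta$ takes integer values between $0$ and $N+1$.

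We close by comparing our scales with the exponential scale of [4]. The latter reaches every efficient valuation, but it cannot improve the exponent of [7, 8].

**THEOREM 4.** *Let $n\ge4$ be fixed. An algorithm that finds $P(Y)$ for all nonempty finite $Y\subset\mathbb Z^n$, using only calls with $\varphi_i(x)=\lambda_i\alpha^x$, $\lambda_i>0$, $\alpha\ge2$, needs $\Omega(N^{\lfloor n/2\rfloor})$ calls in the worst case.*

*Proof.* Put $k=\lfloor n/2\rfloor$. Take the set $Y$ from the proof of Theorem 1 and the $\lceil m/3\rceil^k$ vectors (4) in which every $a_i$ is divisible by 3. If $n$ is odd, append a zero coordinate to all these vectors. As in Lemma 6, each $g(a)$ must be excluded by some call.

If $a$ and $a'$ differ in at least two positions, the exchange used in Theorem 1 shows that no call excludes both $g(a)$ and $g(a')$.

Suppose that they differ only in position $i$, with $a_i=s$ and $a'_i=s'\ge s+3$. In $g(a)$, replace the pair $(s,-s)$ by $(s+2,-s-1)$. The resulting vector $v$ satisfies $v\ge y^{i,s+1}$. Moreover,

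$$\lambda_{2i-1}\alpha^{s+2}+\lambda_{2i}\alpha^{-s-1}\le\tfrac12\bigl(\lambda_{2i-1}\alpha^{s'}+\lambda_{2i}\alpha^{-s}\bigr).$$

Hence $\min_Y\Phi\le\Phi(v)\le\frac12\bigl(\Phi(g(a))+\Phi(g(a'))\bigr)$, and again no call excludes both vectors. Thus at least $\lceil m/3\rceil^k$ calls are needed on a set of $km$ points. ∎
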